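# Global Convergence of Deep Hedging with Random Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove polynomial bounds on the time that gradient training needs to find an almost optimal deep hedge. The market is Markov and unaffected by trading, costs are convex, and risk is an optimized certainty equivalent. One network per date reads the market state, the previous position and the running loss. All networks are trained together by projected stochastic gradient descent with weight decay, on episodes that start at random dates and states.

For smooth problems with strongly convex trading costs, we assume that the networks are close to their linearization and represent the optimal hedge under a source condition. The number of steps is then polynomial in the number of dates, the dimension, the inverse accuracy and the constants in these assumptions. Nothing is assumed about the value functions of suboptimal policies.

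For a fixed number of factors and instruments we remove the smoothness and representation assumptions. In every bounded market on a grid, with convex position limits and Lipschitz costs and loss function, shallow sine networks trained on a slightly smoothed problem reach an almost optimal hedge in polynomially many steps. This covers expected shortfall with proportional costs.

Without restarts and weight decay we still obtain global convergence in the smooth case, with a constant exponential in the number of dates. With unsmoothed proportional costs, the original objective can have non-global local minima for ReLU networks of every width and depth.

**Key words and phrases:** deep hedging, policy gradient, global convergence, transaction costs, expected shortfall.

**MSC 2020 Classification:** 91G60, 93E20, 68T07.

## 1. Introduction

Hedging a derivatives book under trading frictions is a stochastic control problem. The deep hedging method of Buehler, Gonon, Teichmann and Wood [BGTW19] assigns a neural network to each trading date, passes each position on to the next network, and minimizes the risk of the terminal loss by stochastic gradient descent. They prove that almost optimal networks exist. In their Section 4.3 they ask whether training finds them, and observe that no theorem guarantees this within a reasonable time.

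Convexity of the hedging problem does not answer the question. The risk is convex in the process of positions, but that process is a composition of as many trained maps as there are dates. The objective is therefore non-convex even when each network is linear in its weights. The gradient at one date passes through all later networks. While these are wrong, it can be exponentially large and point away from the optimal hedge.

We address three questions.

- **Does training reach the optimum in polynomial time?** It does for regular problems (Definition 3.1), if episodes start at random dates and states and the weights decay. Theorem 4.3 requires almost linear networks that represent the optimal hedge under a source condition. Its exponents do not depend on the dimension. Proposition 4.6 verifies the conditions for wide networks, given corresponding kernel bounds on the optimal hedge.
- **What happens without these modifications?** Regular problems are still solved globally, with a constant exponential in the number of dates (Theorem 4.5). With proportional costs, non-global local minima can occur at every width and depth (Proposition 5.1).
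- **Is there a guarantee that assumes nothing about the solution?** There is, in fixed dimension. Theorem 5.2 covers bounded Markov markets on a grid, with arbitrary transition probabilities and bounded payoffs, convex position limits, and Lipschitz convex costs and loss functions. It uses shallow sine networks and a small smoothing of the training problem.

The proof rests on two facts. First, convexity gives an energy estimate that bounds backpropagated gradients in mean square, once the later networks are close to optimal. Second, the bias that these networks cause at earlier dates is then of second order in their error. Errors are consequently not amplified from date to date. Although all networks are updated together, convergence spreads backwards from maturity and takes the same time for each additional date.

The results concern networks near their linearization and plain gradient steps. They do not cover feature learning or Adam, and the exponents are not optimized.

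### 1.1. Related literature

Joint training of one network per date goes back at least to [HE16]. Error analyses such as [HPBL21] assume that the training problems are solved exactly. For deep hedging, [MNŠS25] relates the success of local search to concavity of the optimal action-value function. Backpropagation differentiates the action-value function of the *current* policy, and controlling the difference between the two is the main task below.

The closest results are [BR24] and [CHZ24]. Bhandari and Russo exclude suboptimal stationary points in finite-horizon problems by backward induction, assuming in particular that the policy class contains an optimal policy. Their rates use the stronger property of closure under policy improvement. Chen, Hu and Zhao obtain polynomial dependence on the horizon from a sequential decomposition inequality, which they verify for tabular, linear-quadratic, inventory and cash balance models. Our backward induction follows the idea of these papers. The new ingredients are the two estimates described above, and a convergence proof that needs no bound on the gradients of dates whose successors have not yet converged.

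Global convergence is also known for linear-quadratic control [FGKM18, HXY21] and for certain updates performed directly in function space [RSZ23]. Guarantees for neural or general policies [WCYW20, AKLM21] involve the approximability of the value functions of the policies met during training. We only need to approximate the optimal hedge.

Restart distributions and the performance difference identity come from [KL02]; see also [BKNS03]. We use the linearization of wide networks [JGH18, COB19], random Fourier features [RR07], and source conditions as in kernel regression [CDV07].

### 1.2. Outline

Section 2 describes the market and Section 3 the optimal hedge. Section 4 gives the algorithm and the convergence theorems. Section 5 treats proportional costs and expected shortfall.

## 2. Setting: a Markov market with convex frictions

The dates are $k=0,\dots,n$. Market information is a Markov chain $(I_k)$ with values in a Borel set $\mathcal I\subset\mathbb R^r$, and $I_0$ is deterministic. The chain may be time-inhomogeneous, and we can simulate it from any date and state. The prices of the $d$ hedging instruments are $S_k=S_k(I_k)$ and the liability is $Z=Z(I_n)$.

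Changing the holdings from $u$ to $a$ at date $k$ costs $c_k(I_k,u,a)$, a convex function of $(u,a)$. An adapted strategy $\delta$, with $\delta_{-1}=\delta_n=0$, produces the loss
$$X(\delta)=Z-\sum_{k=0}^{n-1}\delta_k\cdot(S_{k+1}-S_k)+\sum_{k=0}^{n}c_k(I_k,\delta_{k-1},\delta_k).$$
Given a convex non-decreasing function $\ell$, its risk is the optimized certainty equivalent [BTT07]
$$\rho(\delta)=\inf_{v\in\mathbb R}\big\{v+\mathbb E\,\ell(X(\delta)-v)\big\}.\tag{2.1}$$
The choice $\ell(x)=x^+/(1-\alpha)$ gives expected shortfall, and $\ell(x)=e^x-1$ gives the entropic risk $\log\mathbb E e^{X(\delta)}$.

The hedger's state is $x_k=(I_k,y_k)$, where $y_k=(u_k,w_k)\in\mathbb R^d\times\mathbb R$ records the previous position and the running loss. Choosing the position $a_k$ leads to
$$y_{k+1}=\big(a_k,\;w_k+c_k(I_k,u_k,a_k)-a_k\cdot(S_{k+1}-S_k)\big)+\xi_{k+1}.\tag{2.2}$$
The $\xi_k$ are bounded, and independent of each other and of the market. They may be zero, and are used only in Section 5.2. Put
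$$V_n(x)=\ell\big(w+c_n(I,u,0)+Z(I)\big).$$
If $\xi=0$ and $y_0=(0,-v)$, then $V_n(x_n)=\ell(X(a)-v)$.

## 3. Optimal hedges under optimized certainty equivalents

Let $\mathcal A\subset\mathbb R^d$ be the closed ball of radius $A\ge1$ about the origin. Dynamic programming defines
$$Q_k(x,a)=\mathbb E[V_{k+1}(x_{k+1})\mid x_k=x,\ a_k=a],\qquad V_k(x)=\min_{a\in\mathcal A}Q_k(x,a).$$
By backward induction, $V_k$ is convex in $y$ and non-decreasing in $w$, and $Q_k$ is convex in $(y,a)$.

Derivatives are never taken with respect to $I$ in Sections 3 and 4. We write $D^2g[h]$ for the Hessian of $g$ evaluated at $(h,h)$, and use Euclidean and operator norms.

**Definition 3.1.** Let $L\ge\max(2,n,r,d,A)$. The problem is *$L$-regular* if there are compact convex sets $\mathcal Y_k$ with non-empty interior such that the following holds. The sets $\mathcal X_k=\mathcal I\times\mathcal Y_k$ lie in the ball of radius $L$, every position in $\mathcal A$ leads from $\mathcal X_k$ into $\mathcal X_{k+1}$, and on these sets:

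- **(R1)** $|S_k|\le L$ and $\partial_wV_n\ge1/L$. For $k<n$, the cost $c_k$ is $C^2$, with $|\nabla c_k|\le L$ and $D^2c_k[(\dot u,\dot a)]\ge|\dot a-\dot u|^2/L$.
- **(R2)** $V_n$ and the $Q_k$ are $C^3$, with derivatives of orders one to three bounded by $L$.
- **(R3)** $Q_k(x,\cdot)$ has a minimizer $f_k(x)$ with $|f_k(x)|\le A/2$.

We call $(f_k)$ the optimal hedge. Section 5.2 shows how smoothing produces these properties.

In Sections 3 and 4, $C$ denotes a power of $L$ with an *absolute* exponent. It may change from line to line, but is never enlarged once per date. In particular, it absorbs fixed powers of $n$, $r$ and $d$.

**Lemma 3.2.** *In an $L$-regular problem, $\partial_wV_k\ge1/L$ and $D_a^2Q_k\succeq L^{-2}\,\mathrm{Id}$. The minimizer $f_k$ is unique, $|D_yf_k|\le L^3$, and*
$$\nabla_yV_k(x)=\nabla_yQ_k(x,f_k(x)),\qquad D^2V_k(x)[\dot y]=D^2Q_k(x,f_k(x))[(\dot y,D_yf_k(x)\dot y)].\tag{3.1}$$
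*If $\dot y_{k+1}$ is the derivative of (2.2) in the direction $(\dot y,\dot a)$, then for all $a\in\mathcal A$,*
$$D^2Q_k(x,a)[(\dot y,\dot a)]\ge\mathbb E\,D^2V_{k+1}(x_{k+1})[\dot y_{k+1}]+L^{-2}|\dot a-\dot u|^2.\tag{3.2}$$

*Proof.* We argue backwards in $k$. The cost is the only non-linear term in (2.2), so the left side of (3.2) equals
$$\mathbb E\big[D^2V_{k+1}[\dot y_{k+1}]+\partial_wV_{k+1}\,D^2c_k[(\dot u,\dot a)]\big].$$
This gives (3.2). Taking $\dot y=0$ and using convexity of $V_{k+1}$ gives the lower bound on $D_a^2Q_k$.

By (R3), $\nabla_aQ_k(x,f_k(x))=0$. The implicit function theorem yields the bound on $D_yf_k$, and differentiating $V_k(x)=Q_k(x,f_k(x))$ yields (3.1). Finally, $\partial_wV_k=\mathbb E\,\partial_wV_{k+1}\ge1/L$. ∎

## 4. Training hedging strategies by stochastic gradient descent

Throughout this section the problem is $L$-regular.

### 4.1. The algorithm

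The network at date $k$ is a map $F_k(\,\cdot\,;\theta_k)\colon\mathcal X_k\to\mathbb R^d$, continuously differentiable in $(y,\theta_k)$. The parameter $\theta_k$ is the displacement of its weights from fixed reference values, normally the random initial ones. It ranges over the ball $|\theta_k|\le L$. The position is
$$a_k=H(z_k),\qquad z_k=F_k(x_k;\theta_k),$$
where $H$ is the projection onto $\mathcal A$. As proposed in [BGTW19, Section 4.2], outputs outside the permitted set are penalized. An episode starting at date $\tau$ has the loss
$$\mathcal L=V_n(x_n)+2L\sum_{k=\tau}^{n-1}|z_k-H(z_k)|.$$
We write $V_0^\theta(x)$ for its mean when $\tau=0$ and $x_0=x$. On the sphere $|z|=A$, the derivatives of $H$ and of the penalty are taken from the inside.

Fix probability measures $\nu_k$ on $\mathcal X_k$. One training step runs as follows.

1. Draw $\tau$ uniformly from $\{0,\dots,n-1\}$ and $x_\tau$ from $\nu_\tau$. Simulate to maturity.
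2. Compute $G_k=\nabla_{\theta_k}\mathcal L$ by backpropagation through the whole episode. Put $G_k=0$ for $k<\tau$.
3. For every $k$, replace $\theta_k$ by the projection of $\theta_k-\eta(G_k+\lambda\theta_k)$ onto the parameter ball.

Here $\eta$ is the learning rate and $\lambda$ the weight decay. The proofs apply equally to averages over a mini-batch.

Write $\|g\|_{C^1}=\sup_{\mathcal X_k}(|g|+|D_yg|)$. In Sections 4.1–4.4 we assume, for some $\beta\le1$, that the networks are almost linear and almost represent the optimal hedge.

**(N)** There are matrices $\Phi_k(x)$ and parameters $|\theta_k^*|\le L$ such that, for all $|\theta|\le L$,
$$\|\Phi_k\theta\|_{C^1}\le L|\theta|,\qquad\|\Phi_k\theta_k^*-f_k\|_{C^1}\le\beta,$$
$$\|F_k(\,\cdot\,;\theta)-\Phi_k\theta\|_{C^1}\le\beta,\qquad\sup_{\mathcal X_k}|D_\theta F_k(\,\cdot\,;\theta)-\Phi_k|\le\beta.$$

The polynomial bound also uses a source condition, with constants $\varepsilon>0$ and $B\ge1$.

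**(S)** There are functions $g_k$ with $\|g_k\|_{L^2(\nu_k)}\le B$ and $\big|\theta_k^*-\int\Phi_k^\top g_k\,d\nu_k\big|\le\varepsilon$.

For fixed parameters we put
$$e_k=F_k(\,\cdot\,;\theta_k)-f_k,\qquad\Delta_k=\theta_k-\theta_k^*,\qquad R_k^2=\mathbb E\big[1_{\{\tau\le k\}}|e_k(x_k)|^2\big].$$
Condition (N) implies
$$\|e_k\|_{C^1}\le L|\Delta_k|+2\beta,\qquad|\Phi_k\Delta_k-e_k|\le2\beta,\qquad|D_\theta F_k\,\Delta_k-e_k|\le C\beta.\tag{4.1}$$

### 4.2. What backpropagation computes

Let $\zeta_k$ and $p_k$ be the derivatives of $\mathcal L$ with respect to $z_k$ and $y_k$ along the simulated path. Then $G_k=D_\theta F_k(x_k)^\top\zeta_k$ for $k\ge\tau$. These derivatives, and the Jacobians $\partial y_j/\partial z_k$ and $\partial y_j/\partial y_k$, include the response of all intervening networks. Let $\mathbb E_k$ denote expectation given the episode up to date $k$.

Define
$$\bar Q_k(x,z)=Q_k(x,H(z))+2L|z-H(z)|,$$
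$$\phi_k(x)=\nabla_y\bar Q_k(x,F_k(x))+D_yF_k(x)^\top\nabla_z\bar Q_k(x,F_k(x))-\nabla_yV_k(x).$$

**Lemma 4.1.** *For all parameters and all $x\in\mathcal X_k$,*
$$\langle\nabla_z\bar Q_k(x,F_k(x)),e_k(x)\rangle\ge C^{-1}|e_k(x)|^2,\tag{4.2}$$
$$|\phi_k(x)|\le C\,\|e_k\|_{C^1}\,|e_k(x)|.\tag{4.3}$$
*Along an episode,*
$$\mathbb E_kp_k=\nabla_yV_k(x_k)+\sum_{j=k}^{n-1}\mathbb E_k\big[(\partial y_j/\partial y_k)^\top\phi_j(x_j)\big],\tag{4.4}$$
$$\mathbb E_k\zeta_k=\nabla_z\bar Q_k(x_k,z_k)+b_k,\qquad b_k=\sum_{j=k+1}^{n-1}\mathbb E_k\big[(\partial y_j/\partial z_k)^\top\phi_j(x_j)\big].\tag{4.5}$$
*For an episode started at $x_0=x$,*
$$0\le V_0^\theta(x)-V_0(x)\le C\sum_{k=0}^{n-1}\mathbb E|e_k(x_k)|^2.\tag{4.6}$$

*Proof.* Drop the index $k$ and let $z=F(x)$. By (N), $|z|\le C$.

Suppose first that $z\in\mathcal A$. Then (4.2) follows from strong convexity. Differentiating $\nabla_aQ(x,f(x))=0$ gives $Q_{ya}+D_yf^\top Q_{aa}=0$ at $(x,f(x))$. Taylor's formula, (R2) and (3.1) therefore give
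$$\phi=(Q_{ya}+D_yf^\top Q_{aa})\,e+O(C|e|^2)+D_ye^\top\nabla_aQ(x,z)=O\big(C|e|(|e|+|D_ye|)\big).$$
This is (4.3).

Suppose next that $|z|>A$. Then $DH(z)z=0$ and $|DH(z)|\le1$, so
$$\langle\nabla_z\bar Q,z-f\rangle\ge-LA/2+2L(|z|-A/2)\ge L|z|/2.$$
Since $1/2\le|e|\le C$ and $|\phi|\le C$, both (4.2) and (4.3) hold in this case too.

In both cases $0\le\bar Q(x,z)-V(x)\le C|e|^2$. The telescoping identity
$$V_0^\theta(x)-V_0(x)=\sum_k\mathbb E\big[\bar Q_k(x_k,z_k)-V_k(x_k)\big]$$
now gives (4.6).

Write (2.2) as $y_{k+1}=\Gamma_k(y_k,z_k)$. Backpropagation starts from $p_n=\nabla_yV_n(x_n)$ and computes
$$\zeta_k=\partial_z\Gamma_k^\top p_{k+1}+2L\nabla|z_k-H(z_k)|,\qquad p_k=\partial_y\Gamma_k^\top p_{k+1}+D_yF_k^\top\zeta_k.$$
Replacing $p_{k+1}$ by $\nabla_yV_{k+1}(x_{k+1})$ and applying $\mathbb E_k$ would turn these into $\nabla_z\bar Q_k$ and $\nabla_yV_k+\phi_k$. Hence $\hat p_k=\mathbb E_kp_k-\nabla_yV_k(x_k)$ satisfies $\hat p_n=0$ and
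$$\hat p_k=\phi_k(x_k)+\mathbb E_k[(\partial y_{k+1}/\partial y_k)^\top\hat p_{k+1}],\qquad\mathbb E_k\zeta_k=\nabla_z\bar Q_k+\mathbb E_k[(\partial y_{k+1}/\partial z_k)^\top\hat p_{k+1}].$$
Iteration proves (4.4) and (4.5). ∎

By (4.2), the first term in (4.5) drives the network towards the optimal hedge. The bias $b_k$ contains products of up to $n$ Jacobians, which need not be contractions. The next lemma bounds these products using convexity.

**Lemma 4.2.** *There is $\kappa_0=1/C$ such that, if $\|e_j\|_{C^1}\le\kappa\le\kappa_0$ for all $j>k$, then*
$$\mathbb E_k\max_{k<j\le n}|\partial y_j/\partial z_k|^2\le C,\qquad\mathbb E_k|\zeta_k|^2\le C,\qquad\mathbb E\big[1_{\{\tau\le k\}}|b_k|^2\big]\le C\kappa^2\sum_{j>k}R_j^2.$$
*No closeness to the optimum is required at dates $j\le k$.*

*Proof.* Take $\kappa_0<1/2$, so that projection and penalty are inactive after date $k$. Let dots denote derivatives with respect to one coordinate of $z_k$. Then $|\dot y_{k+1}|\le C$.

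Put $\Sigma=\sum_{k<j<n}|\dot a_j-\dot u_j|^2$, a bounded random variable. By (2.2),
$$\dot u_{j+1}=\dot u_j+(\dot a_j-\dot u_j),\qquad|\dot w_{j+1}-\dot w_j|\le3L(|\dot u_j|+|\dot u_{j+1}|).$$
Summing these increments gives
$$\max_{k<j\le n}|\dot y_j|^2\le C(1+\Sigma).\tag{4.7}$$

Consider the energy $\mathcal E_j=D^2V_j(x_j)[\dot y_j]\ge0$. We have $|a_j-f_j(x_j)|\le\kappa$ and $|\dot a_j-D_yf_j\,\dot y_j|\le\kappa|\dot y_j|$. Thus (3.1) and (R2) imply
$$D^2Q_j(x_j,a_j)[(\dot y_j,\dot a_j)]\le\mathcal E_j+C\kappa|\dot y_j|^2.$$
Together with (3.2), this gives
$$L^{-2}|\dot a_j-\dot u_j|^2\le\mathcal E_j-\mathbb E_j\mathcal E_{j+1}+C\kappa|\dot y_j|^2.$$
Sum over $j$ and use $\mathcal E_{k+1}\le C$, $\mathcal E_n\ge0$ and (4.7). We obtain
$$\mathbb E_k\Sigma\le C+C\kappa(1+\mathbb E_k\Sigma).$$
For $\kappa_0$ small enough, $\mathbb E_k\Sigma\le C$. The first claim follows from (4.7) after summing over the $d$ coordinates.

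The second claim follows because $|\zeta_k|\le L|\partial y_n/\partial z_k|+2L$. Finally, (4.3), (4.5) and the Cauchy–Schwarz inequality give $|b_k|^2\le C\kappa^2\sum_{j>k}\mathbb E_k|e_j(x_j)|^2$. Since $\{\tau\le k\}\subset\{\tau\le j\}$, the third claim follows. ∎

### 4.3. Convergence in polynomial time

**Theorem 4.3.** *There is an absolute constant $q$ with the following property. Let the problem be $L$-regular and $0<\varepsilon\le L^{-q}$. Assume (S), and assume (N) with $\beta\le\varepsilon^4/B^2$. Put*
$$\lambda=\frac{\varepsilon^2}{B^2},\qquad\eta=\lambda\varepsilon^5,\qquad T=n\left\lceil\frac{3\log(1/\varepsilon)}{\eta\lambda}\right\rceil=O\big(nB^4\varepsilon^{-9}\log(1/\varepsilon)\big).$$
*From any starting point in the parameter balls, the parameters $\theta$ reached after $T$ steps satisfy, with probability at least $1-\sqrt\varepsilon$,*
$$\max_k\|F_k(\,\cdot\,;\theta_k)-f_k\|_{C^1}\le\sqrt\varepsilon,\qquad\sup_{\mathcal X_0}\,(V_0^\theta-V_0)\le\varepsilon.$$

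The benchmark $V_0$ is the optimum over all adapted strategies with values in $\mathcal A$. The conclusion is uniform in the initial running loss, so the scalar $v$ in (2.1) can be chosen afterwards by a one-dimensional search.

The proof uses a drift inequality for $U_k=\sum_{j\ge k}|\Delta_j|^2$.

**Lemma 4.4.** *There are $\kappa=1/C$ and $C_1=C$, independent of $k$ and $q$, such that under the assumptions of Theorem 4.3 the following holds. If $\|e_j\|_{C^1}\le\kappa$ for all $j>k$, then*
$$\sum_{j\ge k}\langle\mathbb EG_j+\lambda\theta_j,\Delta_j\rangle\ge\frac\lambda2\,(U_k-C_1\varepsilon^2),\qquad\sum_{j\ge k}\mathbb E|G_j|^2\le C.$$

*Proof.* For $\kappa\le\kappa_0$, Lemma 4.2 applies at every date $j\ge k$. It gives the second bound. With (4.1), (4.2) and (4.5) it also gives
$$\langle\mathbb EG_j,\Delta_j\rangle\ge C^{-1}R_j^2-C\kappa R_j\Big(\sum_{i>j}R_i^2\Big)^{1/2}-C\beta.$$
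Sum over $j\ge k$, and fix $\kappa=1/C$ small enough to absorb the middle terms. Then
$$\sum_{j\ge k}\langle\mathbb EG_j,\Delta_j\rangle\ge C^{-1}\sum_{j\ge k}R_j^2-C\beta.\tag{4.8}$$

An episode starts at date $j$ with probability $1/n$, so $\|e_j\|_{L^2(\nu_j)}\le\sqrt n\,R_j$. By (S) and (4.1),
$$\lambda\langle\theta_j,\Delta_j\rangle=\lambda|\Delta_j|^2+\lambda\langle\theta_j^*,\Delta_j\rangle\ge\lambda|\Delta_j|^2-\lambda\varepsilon|\Delta_j|-\lambda B(\sqrt n\,R_j+2\beta).$$
Add these inequalities to (4.8) and apply Young's inequality to the terms linear in $|\Delta_j|$ and $R_j$. The sum is at least
$$\tfrac\lambda2U_k-C(\lambda\varepsilon^2+\lambda^2B^2+\beta).$$
Here $\lambda^2B^2=\lambda\varepsilon^2$ and $\beta\le\lambda\varepsilon^2$. ∎

*Proof of Theorem 4.3.* A superscript $t$ denotes the training step. Let $\Omega_k^t$ be the event that $\|e_j^t\|_{C^1}\le\kappa$ for all $j>k$. It is determined by $\theta^t$. Define
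$$N_k^t=-2\cdot1_{\Omega_k^t}\sum_{j\ge k}\langle G_j^t-\mathbb E[G_j^t\mid\theta^t],\Delta_j^t\rangle,\qquad Y_k^t=1_{\Omega_k^t}\sum_{j\ge k}|G_j^t+\lambda\theta_j^t|^2.$$
The $N_k^t$ are martingale differences in $t$, and $\mathbb E[(N_k^t)^2+Y_k^t]\le C$.

Projection does not increase the distance to $\theta_j^*$. On $\Omega_k^t$, Lemma 4.4 therefore gives
$$U_k^{t+1}\le(1-\eta\lambda)U_k^t+\eta\lambda C_1\varepsilon^2+\eta N_k^t+\eta^2Y_k^t.\tag{4.9}$$
By the inequalities of Doob and Markov,
$$\max_{t\le T}\Big|\eta\sum_{i<t}N_k^i\Big|\le\varepsilon^2\quad\text{and}\quad\eta^2\sum_{i<T}Y_k^i\le\varepsilon^2\qquad\text{for all }k,\tag{4.10}$$
outside an event of probability at most $C\eta^2T\varepsilon^{-4}\le C\varepsilon\log(1/\varepsilon)$. This is at most $\sqrt\varepsilon$ if $q$ is large. We work on the event (4.10).

Let $T_0=T/n$, and suppose that $\Omega_k^t$ holds for all $t\in[t_0,T]$. Iterate (4.9) from $t_0$. Summation by parts bounds the discounted sum of the $\eta N_k^i$ by $4\varepsilon^2$. Moreover, $U_k^{t_0}\le4nL^2\le1/\varepsilon$ and $(1-\eta\lambda)^{T_0}\le\varepsilon^3$. Hence
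$$U_k^t\le(C_1+6)\varepsilon^2\qquad\text{for all }t\in[t_0+T_0,T].\tag{4.11}$$
By (4.1), $\|e_j^t\|_{C^1}\le C\varepsilon\le\kappa$ for all $j\ge k$ at these times, if $q$ is large. That is, $\Omega_{k-1}^t$ holds on $[t_0+T_0,T]$.

The event $\Omega_{n-1}^t$ always holds, and the constant in (4.11) is the same for every $k$. After $n$ stages we obtain $U_0^T\le(C_1+6)\varepsilon^2$. By (4.1) and (4.6), $\max_k\|e_k^T\|_{C^1}\le C\varepsilon$ and $\sup(V_0^\theta-V_0)\le C\varepsilon^2$. Both claims follow for large $q$. ∎

### 4.4. Training without restarts

Now start every episode at date $0$ and set $\lambda=0$. The objective is then the one used in [BGTW19], with the penalty described above:
$$J(v,\theta)=v+V_0^\theta(I_0,0,-v).$$
Let $v$ range over a compact interval on which $(0,-v)\in\mathcal Y_0$, and train it together with $\theta$ by projected stochastic gradient steps. Let $J^*$ be the minimum over this interval of the convex function $J_0(v)=v+V_0(I_0,0,-v)$.

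**Theorem 4.5.** *Let the problem be $L$-regular and assume (N). With $\eta=T^{-1/2}$ and any starting point,*
$$\frac1T\sum_{t<T}\mathbb EJ(v^t,\theta^t)-J^*\le L^{qn}\,(T^{-1/2}+\beta)^{1/2},$$
*where $q$ is an absolute constant.*

*Proof.* Each one-step Jacobian is bounded by $C$. Thus $|\partial y_j/\partial z_k|\le C^{j-k}$, and all stochastic gradients are bounded by $C^n$. Also $|\phi_j|\le C|e_j|$ by (4.3). Lemma 4.1 and Young's inequality give, for one fixed $C_2=C$,
$$\langle\mathbb EG_k,\Delta_k\rangle\ge C_2^{-1}R_k^2-\sum_{j>k}C_2^{\,j-k}R_j^2-C^n\beta.$$
Multiply by $\gamma_k=(4C_2^2)^k$ and sum over $k$. The coefficient of $R_j^2$ is at least $\gamma_j/(2C_2)$. Telescoping $\sum_k\gamma_k|\Delta_k^t|^2$ along the iteration now yields
$$\frac1T\sum_{t<T}\mathbb E\sum_k(R_k^t)^2\le C^n\Big(\frac1{\eta T}+\eta+\beta\Big).\tag{4.12}$$

By (4.4), the mean gradient with respect to $v$ differs from $J_0'(v)$ by at most $C^n\sum_kR_k$. Telescope the squared distance from $v^t$ to a minimizer of $J_0$, and use convexity. The average of $\mathbb EJ_0(v^t)-J^*$ is then at most
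$$C^n\Big(T^{-1/2}+\frac1T\sum_{t<T}\mathbb E\sum_kR_k^t\Big).$$
Finally, $J-J_0\le C\sum_kR_k^2$ by (4.6). The result follows from (4.12) and the Cauchy–Schwarz inequality. ∎

We do not know whether the exponential constant is necessary.

### 4.5. Wide networks

Let $\sigma$ be a $C^2$ activation function with $|\sigma|,|\sigma'|,|\sigma''|\le1$, such as $\tanh$ or $\sin$. With $\bar x=(x,1)$, use at each date the network
$$F(x;\theta)=\frac1{\sqrt M}\sum_{i=1}^M\alpha_i\,\sigma\big((\omega_i+\vartheta_i)\cdot\bar x\big),\qquad\theta=(\alpha_i,\vartheta_i)_{i\le M}.\tag{4.13}$$
The initial weights $\omega_i$ are independent copies of a random vector $\omega$. Both layers are trained.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=\mathbb E[\sigma(\omega\cdot\bar x)\sigma(\omega\cdot\bar x')]$. We use it componentwise for vector-valued functions.

**Proposition 4.6.** *Let the problem be $L_0$-regular, let $\mathbb E|\omega|^8\le L_0$, and put $L=L_0^5$. Suppose that each $f_k$ agrees on $\mathcal X_k$ with some $f_k^\circ\in\mathcal H$, and that*
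$$\|f_k^\circ\|_{\mathcal H}\le L_0,\qquad\Big\|f_k^\circ-\int K(\cdot,x)g_k(x)\,\nu_k(dx)\Big\|_{\mathcal H}\le\frac\varepsilon L,\qquad\|g_k\|_{L^2(\nu_k)}\le B.\tag{4.14}$$
*If $M\ge L^q\beta^{-4}$, for an absolute constant $q$, then (N) and (S) hold with probability at least $1-1/L_0$.*

*Proof.* Fix $k$ and put $\Phi(x)\theta=M^{-1/2}\sum_i\alpha_i\sigma(\omega_i\cdot\bar x)$. Write $f_k^\circ(x)=\mathbb E[\psi(\omega)\sigma(\omega\cdot\bar x)]$ with $\psi$ of minimal $L^2$ norm. This correspondence is an isometry. Define $\theta^*$ by $\alpha_i^*=\psi(\omega_i)/\sqrt M$ and $\vartheta_i^*=0$. Then
$$\mathbb E|\theta^*|^2\le L_0^2,\qquad\mathbb E\Big|\theta^*-\int\Phi^\top g_k\,d\nu_k\Big|^2\le\frac{\varepsilon^2}{L^2},$$
and
$$\|\Phi\theta\|_{C^1}\le\Big(1+\Big(\frac1M\sum_i|\omega_i|^2\Big)^{1/2}\Big)|\theta|.$$
By Markov's inequality, (S) and the bounds $|\theta^*|\le L$ and $\|\Phi\theta\|_{C^1}\le L|\theta|$ hold at all dates, except with probability at most $6nL_0^2/L^2\le1/(2L_0)$.

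On the parameter ball, $\sum_i|\alpha_i||\vartheta_i|\le L^2$. The mean value theorem therefore bounds both linearization errors in (N) by $CM^{-1/2}\max_i(1+|\omega_i|)$. This has expectation at most $CM^{-1/4}$.

The function $\Phi\theta^*$ is an empirical mean with expectation $f_k^\circ$. Apply symmetrization and the contraction principle [LT91, Chapters 4 and 6] to each of its components and first derivatives. This gives
$$\mathbb E\|\Phi\theta^*-f_k\|_{C^1}\le\frac CM\,\mathbb E\Big(\sum_i|\psi(\omega_i)|^2(1+|\omega_i|)^4\Big)^{1/2}\le\frac C{\sqrt M}\Big(\mathbb E\max_i(1+|\omega_i|)^4\Big)^{1/2}\le CM^{-1/4}.$$
Markov's inequality and a union bound over the dates finish the proof. ∎

Thus, under (4.14), both the width and the number of steps in Theorem 4.3 are polynomial in $L$, $B$ and $1/\varepsilon$, with absolute exponents. The dimension enters only through $L$ and $B$.

## 5. Proportional costs and expected shortfall

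### 5.1. A local minimum that no width removes

Proportional costs violate (R1). The following example shows that they can trap the unmodified objective, although the hedging problem is convex.

**Proposition 5.1.** *Let $n=3$, and let $I_k=S_k$ be a simple symmetric random walk started at $10$. Take the digital claim $Z=\log(31)\,1_{\{S_3>10\}}$, the costs $c_k=\frac34|a-u|$ and the entropic risk. Let $\delta_k=F_k(x_k)$, with ReLU networks of any width and depth. Then every parameter vector whose output layers vanish is a local minimizer of the risk, but not a global one. The same holds if the networks do not read $w_k$.*

*Proof.* Let $\mathbb Q$ have density proportional to $e^Z$, and put $D(\delta)=\mathbb E_{\mathbb Q}[X(\delta)-Z]$. Jensen's inequality gives
$$\rho(\delta)-\rho(0)=\log\mathbb E_{\mathbb Q}e^{X(\delta)-Z}\ge D(\delta).$$
Also $\rho(h\delta)-\rho(0)=hD(\delta)+O(h^2)$ as $h\downarrow0$.

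The table lists the $\mathbb Q$-probability of each history and the expected gain from holding one unit there for one period. Both are multiplied by $128$.

| history | root | $+$ | $-$ | $++$ | $+-$ | $-+$ | $--$ |
|---|---|---|---|---|---|---|---|
| weight | 128 | 94 | 34 | 62 | 32 | 32 | 2 |
| gain | 60 | 30 | 30 | 0 | 30 | 30 | 0 |

Buying one unit after an initial fall and keeping it gives $128D=\frac32\cdot34-60<0$. Small multiples of this strategy improve on not trading. They are represented at every width and depth by $\delta_0=0$, $\delta_1=h(10-S_1)^+$ and $\delta_2=u_2^+$.

Call a strategy *memoryless* if it agrees at $+-$ and $-+$. Consider first a memoryless strategy with values in $\{0,1\}$. Let $g$ be its total gain and $b$ the total weight of the histories at which it buys. Its cost is $\frac32b$.

- If it holds at the root, then $b\ge128$ and $g\le180$.
- Otherwise, if it holds at $+$, then $b\ge94$ and $g\le120$.
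- Otherwise, if it holds at both $-$ and $-+$, then $b\ge66$ and $g=90$.
- In all remaining cases, $g\le b$.

So the gain is always at most $15/16$ of the cost. Decomposition into level sets extends this to all memoryless strategies, because short positions have non-positive gains. Hence $D(\delta)\ge\gamma\max|\delta|$ on memoryless strategies, for some $\gamma>0$.

Near a parameter vector with zero output layers, $F_2$ has an arbitrarily small Lipschitz constant $\kappa$. Its inputs at $+-$ and $-+$ differ by $O(\max|\delta|)$. Thus $\delta$ is within $O(\kappa\max|\delta|)$ of a memoryless strategy. Since $D$ is Lipschitz, $D(\delta)\ge0$ for small $\kappa$, and so $\rho(\delta)\ge\rho(0)$. ∎

### 5.2. A guarantee without regularity assumptions

Let $N\ge\max(2,n)$. We now impose conditions on the data only.

- **(M1)** The set $\mathcal I$ lies in the ball of radius $N$, and its points are at least $1/N$ apart. Moreover $|S_k|,|Z|\le N$.
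- **(M2)** The costs have the form $c_k(I,a-u)$, where $c_k(I,\cdot)$ is convex and $N$-Lipschitz and vanishes at $0$. A strategy is *admissible* if $\delta_k\in\mathcal K_k(I_k)$, for given closed convex sets that contain $0$ and lie in the ball of radius $N$.
- **(M3)** The function $\ell$ is $N$-Lipschitz, with $\ell(0)=0$ and $\ell(x)\ge x$.

For example, these hold for a Heston scheme rounded to a bounded grid, with a stock and a variance swap, proportional costs, position limits and expected shortfall. Accrued variance is then one of the components of $I$.

We train on a smoothed problem. In each dimension fix a smooth symmetric probability density $\varphi$ supported in the unit ball. A superscript $s$ denotes convolution with $\varphi$ rescaled to radius $s$. Replace the costs and the loss function by
$$\tilde c_k(I,u,a)=c_k^s(I,a-u)+s|a-u|^2+20N\operatorname{dist}^s(a,\mathcal K_k(I)),\qquad\tilde\ell(x)=\ell^s(x)+sx,\tag{5.1}$$
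omitting the distance term for $k=n$. Let $\xi_k/s$ have density $\varphi$. Put
$$A=4N,\qquad W=100N^3,\qquad\mathcal Y_k=\{|u|\le A+1,\ |w|\le(k+1)W\},$$
and let $\nu_k$ be uniform on $\mathcal I\times\mathcal Y_k$.

In (4.13) take $\sigma=\sin$. Draw the initial biases uniformly from $[0,2\pi]$. Independently, draw the initial input weights $\omega'\in\mathbb R^{r+d+1}$ with density proportional to $(1+|\omega'|^2)^{-m}$, where $m=r+d+5$. Then $\mathbb E|\omega|^8<\infty$.

**Theorem 5.2.** *For all $r,d$ there is $q=q(r,d)$ with the following property. Assume (M1)–(M3). Run the algorithm of Section 4.1 on the problem (5.1), with suitable settings depending only on $n,N,r,d$, and then choose $v$ by a grid search. With networks of width at most $N^q$ and at most $N^q$ simulated episodes, this yields an admissible strategy $\delta$ such that*
$$\rho(\delta)\le\inf_{\delta'\text{ admissible}}\rho(\delta')+\frac1N$$
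*with probability at least $1-1/N$. The risk is measured with the original costs and loss function.*

*Proof.* In this proof, "polynomial" means bounded by a power of $N$ whose exponent depends only on $r$ and $d$. The letter $P$ denotes such a quantity. Put $\varepsilon_0=1/(20N^2)$.

*Step 1: the smoothing error.* Let
$$X^+(a)=X(a)+20N\sum_{k<n}\operatorname{dist}(a_k,\mathcal K_k(I_k)).$$
The loss $X$ is $4N$-Lipschitz in each position. Hence, if $\delta_k$ is the projection of $a_k$ onto $\mathcal K_k(I_k)$, then $X(\delta)\le X^+(a)$, with equality when $a$ is admissible.

Start the smoothed dynamics from $y_0=(0,-v)$ with $|v|\le W$. All modifications change the terminal loss by at most $s$ times a fixed power of $N$. We can therefore fix $s\le1/(100N^2)$, with $1/s$ polynomial, such that
$$|V_n(x_n)-\ell(X^+(a)-v)|\le\varepsilon_0\tag{5.2}$$
for all positions in $\mathcal A$ and all values of the noise. From now on $V_k$, $Q_k$ and $f_k$ refer to the smoothed problem.

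*Step 2: regularity.* One step changes $w$ by at most $W$, so $\mathcal X_k$ leads into $\mathcal X_{k+1}$. Condition (R1) holds with a polynomial constant by (5.1). Next,
$$Q_k(x,a)=\mathbb E\big[V_{k+1}^s\big(I_{k+1},\,a,\,w+\tilde c_k(I,u,a)-a\cdot(S_{k+1}-S_k)\big)\,\big|\,I_k=I\big],$$
where the convolution is in $y$. On sets of polynomial radius, $|V_{k+1}|\le P$, because the terminal loss is polynomially bounded under every strategy. Differentiating the convolution kernel bounds the derivatives of $Q_k$ up to order $m+2$ by $P$. The same bounds hold for $V_n$. No derivative bound is propagated from one date to the next. This proves (R2).

For $|u|\le A+2$ and $a\in\mathcal A$ we have $|\nabla_u\tilde c_k|\le2N$. Changing $u$ by a vector $h$ is thus never worse than increasing $w$ by $2N|h|$. Consequently, for $|u|\le A$,
$$|\nabla_uV_{k+1}^s|\le2N\,\partial_wV_{k+1}^s,\qquad\partial_wV_{k+1}^s\ge s.$$
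If $|a|\ge2N$, convexity shows that the radial derivative of $\operatorname{dist}^s(a,\mathcal K_k)$ is at least $(|a|-N-2s)/|a|\ge2/5$. The current trading cost, the price increment and the next trade each contribute at most $2N$ against it. For $2N\le|a|\le A$, the radial derivative of $Q_k$ is therefore at least
$$(8N-6N)\,\mathbb E\,\partial_wV_{k+1}^s>0.$$
Hence $|f_k|\le2N=A/2$, which is (R3).

These arguments apply on the unit neighbourhood of $\mathcal Y_k$, where also $D_a^2Q_k\succeq2s^2\,\mathrm{Id}$. By implicit differentiation, the $y$-derivatives of $f_k$ up to order $m+1$ are bounded there by $P$.

*Step 3: the source condition.* The kernel is $K(x,x')=\frac12\mathbb E\cos(\omega'\cdot(x-x'))$. Up to a constant factor in the norm, $\mathcal H$ is therefore the Sobolev space $H^m(\mathbb R^{r+d+1})$ with Fourier weight $(1+|\omega'|^2)^m$.

Let $\chi$ be a smooth function on $\mathbb R^r$, supported in the ball of radius $1/2$, with $\chi(0)=1$. Let $\chi_k$ be a smooth cutoff equal to one on $\mathcal Y_k$ and supported in its unit neighbourhood. Then
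$$\tilde f(I,y)=\sum_{i\in\mathcal I}\chi(N(I-i))\,\chi_k(y)f_k(i,y)$$
extends $f_k$. Its support has polynomial radius, and $\|\tilde f\|_{H^{m+1}}\le P$.

Let $\mathcal N\subset\mathcal H$ be the closed subspace of functions vanishing on $\mathcal X_k$. Let $f^\circ$ be the projection of $\tilde f$ onto $\mathcal N^\perp$. It agrees with $f_k$ on $\mathcal X_k$, and $\|f^\circ\|_{\mathcal H}\le P$.

We compare $f^\circ$ with a dilated and averaged copy, in the spirit of [Sav98]. For $0<h\le1/2$ define
$$(\mathcal T_h\psi)(I,y)=\int\psi\big(I,(1-h)y+hy'\big)\varphi(y')\,dy'.$$
The Fourier description of the norm gives $\|\mathcal T_h\|\le(1-h)^{-(d+1)/2}$ on $\mathcal H$. Also $\|\mathcal T_h\tilde f-\tilde f\|_{\mathcal H}\le Ph$.

The set $\mathcal Y_k$ is convex and contains the unit ball, so $\mathcal T_h$ preserves $\mathcal N$. Thus $f^h=\mathcal T_h^*f^\circ$ lies in $\mathcal N^\perp$, and
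$$\langle f^h,f^\circ\rangle=\langle f^h,\tilde f\rangle=\langle f^\circ,\mathcal T_h\tilde f\rangle\ge\|f^\circ\|^2-Ph.$$
Since $\|f^h\|^2\le\|f^\circ\|^2+Ph$, we obtain
$$\|f^h-f^\circ\|_{\mathcal H}^2\le Ph.\tag{5.3}$$

For $\psi\in\mathcal H$, the function $\mathcal T_h\psi$ agrees on $\mathcal X_k$ with
$$\sum_{i\in\mathcal I}\chi(N(I-i))\,\mathcal T_h\big(\psi(i,\cdot)1_{\mathcal Y_k}\big)(y).$$
By Young's convolution inequality, this function has $\mathcal H$-norm at most $Ph^{-m}\|\psi\|_{L^2(\nu_k)}$. As $f^\circ\perp\mathcal N$, it follows that
$$|\langle f^h,\psi\rangle|=|\langle f^\circ,\mathcal T_h\psi\rangle|\le Ph^{-m}\|\psi\|_{L^2(\nu_k)}.$$
The Riesz representation theorem now gives
$$f^h=\int K(\cdot,x)g_k(x)\,\nu_k(dx),\qquad\|g_k\|_{L^2(\nu_k)}\le Ph^{-m}.\tag{5.4}$$

*Step 4: training.* Choose a polynomial $L_0\ge4N$ that is a regularity constant for the problem and bounds $\mathbb E|\omega|^8$ and all the norms $\|f^\circ\|_{\mathcal H}$. Put $L=L_0^5$. Choose $\varepsilon\le\varepsilon_0$ small enough for Theorem 4.3, with $1/\varepsilon$ polynomial.

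By (5.3) and (5.4), a polynomially small $h$ gives (4.14) with polynomial $B$. The constant $L$ does not depend on $B$, so these choices are not circular. Apply Proposition 4.6 with $\beta=\varepsilon^4/B^2$, and then Theorem 4.3. With polynomial width and polynomially many steps, we obtain
$$\sup_{\mathcal X_0}\,(V_0^\theta-V_0)\le\varepsilon_0,$$
except with probability at most $1/L_0+\sqrt\varepsilon\le1/(2N)$.

*Step 5: return to the original problem.* Let $\pi$ be the infimum of the risk over admissible strategies. These strategies have $|X|\le W$, so by (M3) the infimum in (2.1) may be restricted to $|v|\le W$. By (5.2),
$$\min_{|v|\le W}\{v+V_0(I_0,0,-v)\}\le\pi+\varepsilon_0.$$
The function being minimized is $(N+2)$-Lipschitz. A grid of polynomial size thus contains a point whose value is within $\varepsilon_0$ of the minimum.

Estimate $v+V_0^\theta(I_0,0,-v)$ at each grid point to accuracy $\varepsilon_0/2$. Episode losses are polynomially bounded. By Hoeffding's inequality, polynomially many episodes suffice, except with probability $1/(4N)$. The empirical minimizer $\hat v$ then satisfies
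$$\hat v+V_0^\theta(I_0,0,-\hat v)\le\pi+4\varepsilon_0.$$

Finally, draw the noise $\xi$ once and freeze it. Run the trained networks and the smoothed recursion along the observed market, starting from $y_0=(0,-\hat v)$. At date $k$, hold the projection $\delta_k^\xi$ of $a_k$ onto $\mathcal K_k(I_k)$.

For every $\xi$ this strategy is admissible, so $\rho(\delta^\xi)\ge\pi$. By (2.1) and Step 1,
$$\mathbb E_\xi\big[\rho(\delta^\xi)-\pi\big]\le5\varepsilon_0=\frac1{4N^2}.$$
By Markov's inequality, the excess risk exceeds $1/N$ with probability at most $1/(4N)$. The three failure probabilities add up to at most $1/N$. ∎

**Remark 5.3.** In fixed dimension, dynamic programming on a grid also has polynomial complexity. Theorem 5.2 shows that simultaneous gradient training of the recurrent policy has it as well, although it never constructs a value function. In high dimension, Theorem 4.3 and Proposition 4.6 give a polynomial bound whenever the constants $L$ and $B$, which describe the optimal solution alone, are polynomial.

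## References

[AKLM21] A. Agarwal, S. Kakade, J. Lee and G. Mahajan, *On the theory of policy gradient methods: optimality, approximation, and distribution shift*, J. Mach. Learn. Res. **22** (2021).

[BGTW19] H. Buehler, L. Gonon, J. Teichmann and B. Wood, *Deep hedging*, Quantitative Finance **19** (2019). Section numbers refer to arXiv:1802.03042.

[BKNS03] J. A. Bagnell, S. Kakade, A. Ng and J. Schneider, *Policy search by dynamic programming*, NIPS (2003).

[BR24] J. Bhandari and D. Russo, *Global optimality guarantees for policy gradient methods*, Operations Research **72** (2024), arXiv:1906.01786.

[BTT07] A. Ben-Tal and M. Teboulle, *An old-new concept of convex risk measures: the optimized certainty equivalent*, Mathematical Finance **17** (2007), 449–476.

[CDV07] A. Caponnetto and E. De Vito, *Optimal rates for the regularized least-squares algorithm*, Found. Comput. Math. **7** (2007).

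[CHZ24] X. Chen, Y. Hu and M. Zhao, *Landscape of policy optimization for finite horizon MDPs with general state and action*, preprint (2024).

[COB19] L. Chizat, E. Oyallon and F. Bach, *On lazy training in differentiable programming*, NeurIPS (2019).

[FGKM18] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, *Global convergence of policy gradient methods for the linear quadratic regulator*, ICML (2018).

[HE16] J. Han and W. E, *Deep learning approximation for stochastic control problems*, arXiv:1611.07422 (2016).

[HPBL21] C. Huré, H. Pham, A. Bachouch and N. Langrené, *Deep neural networks algorithms for stochastic control problems on finite horizon: convergence analysis*, SIAM J. Numer. Anal. **59** (2021).

[HXY21] B. Hambly, R. Xu and H. Yang, *Policy gradient methods for the noisy linear quadratic regulator over a finite horizon*, SIAM J. Control Optim. **59** (2021).

[JGH18] A. Jacot, F. Gabriel and C. Hongler, *Neural tangent kernel: convergence and generalization in neural networks*, NeurIPS (2018).

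[KL02] S. Kakade and J. Langford, *Approximately optimal approximate reinforcement learning*, ICML (2002).

[LT91] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[MNŠS25] M. Maggiolo, G. Nuti, M. Štrupl and O. Szehr, *Deep hedging under non-convexity: limitations and a case for AlphaZero*, arXiv:2510.01874 (2025).

[RR07] A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, NIPS (2007).

[RSZ23] C. Reisinger, W. Stockinger and Y. Zhang, *Linear convergence of a policy gradient method for some finite horizon continuous time control problems*, SIAM J. Control Optim. **61** (2023).

[Sav98] G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal. **152** (1998).
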